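# Exact Unlearning for Federated Zeroth-Order Optimization with a Worst-Case Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated zeroth-order optimization (FedZOO) trains a shared model from loss evaluations and short seed-coded messages. Yin et al. recently gave an exact unlearning procedure for a noisy FedZOO learner. Their cost bound holds only in expectation, and it exceeds the learner's total variation stability $\rho$ by a factor that grows as the square root of the training horizon. Any one request can force all $R$ rounds to be repeated. We remove this factor, up to logarithms, and make the bound hold for every request. Our algorithms, FedZOO-WC and FedZOUL-WC, serve runs of the same learner, and their complete state after a deletion has exactly the retraining law. For a balanced client schedule, every request ends within $O(1+\varepsilon R)$ rounds, where $\varepsilon=O(\rho\sqrt{(\log N)/b}+\rho^2+(\log N)/n)$. Here $b$ is the batch size, $n$ is the minimum local data size, and $N$ is the total data size. The scheme stores $O(\log(1/\kappa))$ runs and has no model to serve with probability at most $\kappa$. A variant always serves a model and misses the deadline with probability at most $\kappa$. In a broad parameter range, we also prove that our tradeoff between deadline and storage is optimal, up to constants, among replay schemes.

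**Index Terms.** Federated learning, exact unlearning, zeroth-order optimization, worst-case update time.

## I. Introduction

Federated learning allows edge devices to train a model while their data stay local [2]. Such devices often lack the memory for backpropagation and the bandwidth for full gradients. FedZOO addresses both limits. It estimates directional derivatives from loss values and describes each update by seeds and scalars [3]–[5].

A deployed system must also honor deletion requests. Yin et al. [1] introduced the noisy learner FedZOO-NS and its exact unlearning procedure FedZOUL-NS. Suppose that training has $T$ local positions, that $m$ of $M$ clients join each round, and that the noise is calibrated to total variation (TV) stability $\rho$. Their expected unlearning cost, as a fraction of retraining, is at most
$$\frac{2}{Mn}+\min\Big\{1,\ \rho\sqrt{\frac{Tm}{2\pi M}}\Big\}.\tag{1}$$

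An expected bound does not tell an operator when a particular request will finish. If the coupling in FedZOUL-NS fails in the first round, all of training is repeated. A better coupling cannot prevent this. Whenever a deletion changes the law of the first round, every procedure that maintains a single run must change that round with positive probability. This raises the following question.

> *Can every deletion be completed exactly within about a $\rho$ fraction of the training rounds?*

We answer it affirmatively by keeping a few standby runs and advancing them slightly at each request. The difficulty is that the standby runs also depend on the deleted sample. They must be corrected exactly, and there is no time to replay them. We therefore tag each run with a random sample and allow it to be tilted against that sample. The tilted runs supply the rare trajectories that a deletion makes more likely. The resulting family of laws is closed under deletion, so a single rejection test corrects each run.

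Our contributions are as follows.

1. We propose FedZOO-WC and FedZOUL-WC and prove exact unlearning of their complete state. No convexity or smoothness is needed.
2. We bound the rounds and loss evaluations of every request. Apart from additive terms and logarithms, the round bound is smaller than the expected bound (1) by a factor of at least $\sqrt{Tm/M}$.
3. We determine the optimal deadline of a replay scheme that stores a given number of runs, up to constants, in the range specified in Section V-B.
4. We preserve the law of the served run, so the convergence guarantees of FedZOO-NS carry over.

## II. Related Work

### A. Federated Zeroth-Order Optimization

Fang et al. [3] analyzed federated training from function values. FedKSeed [4] and DeComFL [5] use shared seeds to make communication independent of the model dimension. Yin et al. [1] added exact unlearning to the finite-seed setting. We use their learner and their rule for replacing a deleted sample in a mini-batch.

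### B. Federated Unlearning

Ullah et al. [6] introduced exact unlearning through TV stability and rejection–reflection coupling. They also noted that their coupling is not maximal. Ullah and Arora [7] obtained expected relative cost $O(\rho\sqrt T)$ for adaptive linear queries and $\widetilde O(\rho)$ for prefix sums, in which each sample enters once. Related methods cover reinforcement learning [8] and first-order federated learning [9]. These methods, like the recent one in [10], accept an occasional expensive rebuild.

Sharding [11] bounds the work of every deletion, but it retrains a constituent model that sees only part of the data. Neel et al. [12] obtain deterministic update time for approximate unlearning of convex losses. Jayraj et al. [13] index an exact summary by its remaining deletion budget, much as we index a run by its age. We know of no earlier probability-one bound of order $\widetilde O(\rho)$ for exact unlearning of a general multi-pass noisy learner.

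### C. Worst-Case Update Time

Spreading a rebuild over many updates is Overmars's global rebuilding [14]. Bernstein et al. [15] use logarithmically many copies to turn expected update time into a high-probability bound. Their copies may lag behind the updates. Exact unlearning forbids this because it is a form of history independence [16].

Our moment estimate is of the kind used in privacy accounting for the sampled Gaussian mechanism [17], [18]. Our lower bound is a counting argument in the spirit of maximal leakage [19]. The new ingredient is the family of tagged laws that is closed under deletion.

## III. Preliminaries

### A. Federated Zeroth-Order Optimization

Client $c\in[M]$ holds a set $\mathcal D_c$ of $n_c$ distinctly labeled samples. Write $|\mathcal D|=\sum_c n_c$. Fix integers $n\ge2b$ and $N$. A dataset is *admissible* if every $n_c\ge n$ and $|\mathcal D|\le N$. All datasets, before and after deletion, are assumed admissible.

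Training has $R$ rounds. In each round, $m$ clients take $E$ local steps, which gives $T=RE$ positions. The pool of $K$ seed directions and the client schedule do not depend on the data. We draw them once, share them among all runs, and condition on them throughout.

We recall FedZOO-NS [1]. A local step draws an ordered batch of $b$ samples uniformly without replacement. We call each place in a batch a *slot*. Slot $j$ records its sample $x_j$ and $q$ distinct random directions $\boldsymbol z_{j,1},\dots,\boldsymbol z_{j,q}$ from the pool. Let $\boldsymbol w$ be the local model before the step. For any sample $y$, define
$$h_j(y)=\frac1{bq}\Big(\operatorname{clip}_C\frac{\ell(\boldsymbol w+\mu\boldsymbol z_{j,i};y)-\ell(\boldsymbol w-\mu\boldsymbol z_{j,i};y)}{2\mu}\Big)_{i=1}^q .$$
The slot outputs $o_j\sim\mathcal N(h_j(x_j),\sigma^2I_q)$. The client adds these coefficients to its accumulator in $\mathbb R^K$ and takes the corresponding model step. After each round, the server averages the local accumulators.

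A *run* $X$ of length $s$ lists the samples, seeds and outputs of the first $s$ positions. Its law is $P^s_{\mathcal D}$. All models and accumulators are functions of the seeds and outputs alone. A complete run uses $Q_{\rm full}=2mbqT$ loss evaluations.

Let $R_{\max}$ be the largest number of rounds joined by one client, and set
$$\beta=\frac bn\le\frac12,\qquad \theta=\frac{2C}{b\sqrt q\,\sigma},\qquad S=bER_{\max}.$$
Each client has at most $S$ slots, and $\|h_j(y)-h_j(y')\|\le\theta\sigma$. As in the noise calibration of [1], we assume $\theta\le1$.

We call a schedule *balanced* if $R_{\max}\le2Rm/M$. By the Chernoff bound, uniform client sampling is balanced except with probability $Me^{-Rm/(3M)}$.

### B. Federated Unlearning

A request names a sample $x\in\mathcal D_c$, which remains available until the request ends. Write $\mathcal D^-=\mathcal D\setminus\{x\}$.

**Definition 1 (Exact unlearning with a deadline).** An unlearning procedure is *exact* if it maps the law of the learner's complete state on $\mathcal D$ to that law on $\mathcal D^-$. It has *deadline* $H$ if every execution uses at most $H$ training rounds. Several runs may advance in one round.

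As in [1], request streams are independent of the algorithm's randomness. We count rounds and loss evaluations, and we treat real arithmetic and one-dimensional sampling as exact.

### C. Total Variation Stability

Yin et al. show that a deletion changes the law of the FedZOO-NS model by at most
$$\rho=\beta\theta\sqrt{Tm/M}$$
in total variation. Bound (1) holds with this value of $\rho$. We use these facts only for comparison.

## IV. Our Method

### A. Tagged Runs

Set
$$\Lambda=\log(3N),\qquad \gamma=\frac14\min\Big\{1,\sqrt{\frac{\Lambda}{\theta^2S}}\Big\},\qquad \psi=20\theta^2\gamma(\gamma+\beta),$$
$$\varepsilon=\frac{9\Lambda}{n\gamma}+\frac{80\theta^2S\beta}{n}=\frac{36\max\{\Lambda,\theta\sqrt{S\Lambda}\}}{n}+\frac{80\theta^2Sb}{n^2}.\tag{2}$$
Choose integers $J,k\ge1$ with $k\varepsilon\le\Lambda$, and let $H=\lceil R/k\rceil$. For each *age* $a\in\{0,\dots,2k-1\}$, define
$$\lambda_a=\frac{n\gamma-2a}{b},\qquad \zeta_a=4\gamma-\frac{2a}{n},$$
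$$t_a(L)=(1-\beta+\beta L)^{-\lambda_a(1-\zeta_a)}\,L^{-\lambda_a\zeta_a\beta}.$$

Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I_q)$. For a run $X$ and a sample $y$, let $\mathcal J_y$ be the set of slots in $X$ of the client that holds $y$. Put
$$L_j(y)=\frac{\varphi(o_j-h_j(y))}{\varphi(o_j-h_j(x_j))},\qquad Z_{y,a}(X)=\prod_{j\in\mathcal J_y}e^{-\psi}t_a(L_j(y)).$$
The weight $Z_{y,a}$ favors runs whose outputs look unlike those that $y$ would produce. These are the runs that become more likely when $y$ is deleted.

A *cell* is either empty or holds a tag $y\in\mathcal D$, a mode (plain or tilted), and a run. The target law $\nu^s_{\mathcal D,a}$ of a cell of age $a$ and length $s$ is given by
$$\begin{aligned}\nu^s_{\mathcal D,a}(y,\text{plain},dX)&=\frac{e^{-a\varepsilon}}{2|\mathcal D|}P^s_{\mathcal D}(dX),\\ \nu^s_{\mathcal D,a}(y,\text{tilted},dX)&=\frac{e^{-a\varepsilon}}{2|\mathcal D|}Z_{y,a}(X)P^s_{\mathcal D}(dX).\end{aligned}\tag{3}$$
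The remaining mass is assigned to the empty cell.

To *extend* a plain cell, we continue FedZOO-NS. A tilted cell is extended in the same way, with one change. Each slot of the tag's client draws its output from the density
$$\varphi(o_j-h_j(x_j))\,e^{-\psi}t_a(L_j(y)).\tag{4}$$
By Lemma 1 in the Appendix, this density has mass at most one. With the missing probability, the cell is emptied. The density differs from a Gaussian along only one direction, and specifying it takes $2q$ extra loss evaluations. Empty cells stay empty.

### B. Deadline-Bounded Learning and Unlearning

**Learning: FedZOO-WC.** The state has two generations of $J$ independent cells. The young generation has age $a_0=(-|\mathcal D|)\bmod k$, and the old generation has age $a_0+k$. The ages are thus determined by the current dataset.

When training has reached position $T_0\le T$, a cell of age $a$ has length $s_a=\min\{aHE,T_0\}$. In particular, old cells have length $T_0$. Further training extends the cells as $T_0$ grows.

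> **Algorithm 1: FedZOO-WC**
>
> 1. For each $a\in\{a_0,a_0+k\}$, create $J$ independent cells. Leave each empty with probability $1-e^{-a\varepsilon}$. Otherwise, give it a uniform tag and a uniform mode.
> 2. Extend every cell of age $a$ to length $s_a$.
> 3. Serve the run in the first plain cell of the old generation. If there is none, report that no model is available.

**Exact unlearning: FedZOUL-WC.** Let $x\in\mathcal D_c$ be deleted, and let $n_c$ be the client's data size before deletion. To *relabel* a run, replace every occurrence of $x$ by an independent uniform sample of $\mathcal D_c$ outside that batch. Seeds and outputs are kept.

For positive numbers $A=(A_j)_{j\in\mathcal J_x}$, write
$$\Pi[A]=\prod_{\text{local steps of }c}\Big(1-\frac b{n_c}+\frac1{n_c}\sum_{j\text{ in the step}}A_j\Big).$$
On the relabeled run, define for every $y\in\mathcal D$, including $y=x$,
$$\Gamma_y=\Pi[L(x)]+Z_{y,a}\,\Pi[A^y],\qquad A^y_j=\begin{cases}L_j(x)\,\dfrac{t_a(L_j(y)/L_j(x))}{t_a(L_j(y))},&y\in\mathcal D_c,\\[2mm] L_j(x),&y\notin\mathcal D_c.\end{cases}$$
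The acceptance probability for a tag $y\in\mathcal D^-$ is
$$p_y=\frac{e^{-\varepsilon}\,|\mathcal D|\,(1+Z_{y,a+1})}{(|\mathcal D|-1)\Gamma_y+\Gamma_x}.\tag{5}$$

> **Algorithm 2: FedZOUL-WC**
>
> 1. Discard any generation of age $2k-1$.
> 2. Process each remaining nonempty cell independently, with $a$ denoting its age:
>    - Forget its mode and relabel its run.
>    - If its tag is $x$, draw a new tag uniformly from $\mathcal D^-$.
>    - For the resulting tag $y$, keep the cell with probability $p_y$. Otherwise, empty it.
>    - Make a kept cell tilted with probability $Z_{y,a+1}/(1+Z_{y,a+1})$, and plain otherwise.
> 3. Erase $x$ and increase all ages by one. Extend each cell on $\mathcal D^-$ to the length required by its new age.
> 4. If a generation was discarded, create a generation of age $0$. Serve as in Algorithm 1.

## V. Theoretical Analysis

This section summarizes the guarantees. Formal statements and proofs are in the Appendix.

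### A. Exact Unlearning and Cost

The central fact is Proposition 1: the ratio (5) is at most one on *every* run. There is therefore no rare event that requires a repair. The proof bounds the target density by a geometric mean of two available densities, one from cells tagged $y$ and one from cells tagged $x$. Each deletion uses up a little of the tilt, which is why cells have a finite lifetime.

Theorem 1 then gives exactness with deadline $H=\lceil R/k\rceil$. For a balanced schedule, (2) becomes
$$\varepsilon=O\Big(\rho\sqrt{\frac{\log N}{b}}+\rho^2+\frac{\log N}{n}\Big).\tag{6}$$
For $\varepsilon\le1$, Corollary 1 yields the following comparison.

| | FedZOUL-NS [1] | FedZOUL-WC |
|---|---|---|
| Type of bound | expected | every request |
| Fraction of rounds | $\min\{1,\rho\sqrt{Tm/(2\pi M)}\}$ | $2\varepsilon+1/R$ |
| Fraction of evaluations | bound (1) | $O(\log\frac1\kappa)\,(\varepsilon+\frac1R+\frac1M)$ |
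| Stored runs | $1$ | $O(\log\frac1\kappa)$ |
| Probability of no model | $0$ | at most $\kappa$ |

For example, take $\theta=1$, a fixed batch size, and $S\asymp n^{3/2}$. Then (1) gives no saving, whereas $\varepsilon=\widetilde O(n^{-1/4})$. Corollary 2 gives the variant that always serves a model.

### B. Optimality of the Deadline

More storage shortens the deadline. With $2J$ runs, where $4\le J\le N$, Corollary 1 gives $H=O(1+\varepsilon R/\log J)$ and serves a model with probability above $1/2$. Theorem 2 gives a lower bound for all schemes that build runs by extending stored prefixes.

Suppose that the schedule is balanced, that $N^{\Omega(1)}\le\theta^2S\le n^2/b^2$, and that $J$ is at most a small power of $N$. Then the two bounds match. In the worst case over losses and seed parameters, the optimal deadline is
$$\Theta\Big(1+R\min\Big\{1,\frac{\rho\sqrt{\log N}}{\sqrt b\,\log J}\Big\}\Big).$$
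Allowing each request to miss its deadline with probability $1/(2n)$ does not improve this order.

### C. Utility After Unlearning

The served run has the law of FedZOO-NS on the retained data, so the stationarity bounds of [1] apply under their own assumptions. In the balanced-step-size bound of [1], the injected noise contributes a term proportional to $(\theta^2Tmb/M)^{-1/2}$.

To make (1) at most a given fraction $\phi<1$, one needs $\theta^2Tmb/M=O(\phi n)$. Our deadline is $O(1+\phi R)$ already when $\theta^2Tmb/M\asymp\phi^2n^2/\Lambda$, provided that $\Lambda/n\le\phi\le\Lambda/b$. At a given fraction of the rounds, the noise term thus improves from order $(\phi n)^{-1/2}$ to order $\sqrt\Lambda/(\phi n)$.

## VI. Conclusion

Tagged standby runs give exact unlearning for FedZOO a deadline that holds on every request. The deadline is governed by the learner's TV stability, and it is optimal among replay schemes in a broad range.

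The result has costs and limits. Training work and storage grow by a factor $O(J)$. Our evaluation bound has additive terms $1/R+1/M$, so (1) can be smaller when $\rho$ is very small. The constants are not tuned, and we report no experiments. Exactness under adaptive requests and a lower bound for arbitrary oracle algorithms are not established here.

## Appendix: Complete Theoretical Analysis

### A. Properties of the Tilt

The condition $k\varepsilon\le\Lambda$ implies $n\gamma\ge9k$. Hence, for every age $a$,
$$\frac{n\gamma}{2b}\le\lambda_a,\qquad \lambda_a\beta\le\gamma\le\frac14,\qquad 2\gamma\le\zeta_a\le4\gamma\le1.\tag{7}$$
For $L>0$, define
$$u(L)=\log(1-\beta+\beta L),\qquad v(L)=u(L)-\beta\log L.$$
Concavity of the logarithm gives $v\ge0$. We have $\log t_a=\lambda_a(\zeta_av-u)$. Since $0\le\zeta_a\le1$, the function $t_a$ is log-convex, and therefore convex.

**Lemma 1 (Mass of a tilted slot).** The density (4) has mass at most one. Consequently, (3) defines a probability law, and extension maps $\nu^s_{\mathcal D,a}$ to $\nu^{s'}_{\mathcal D,a}$ for $s'\ge s$.

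*Proof.* Condition on the past, the batch and the seeds. Under the untilted Gaussian, $L=L_j(y)$ has the form $e^{\vartheta\xi-\vartheta^2/2}$, where $\xi$ is standard normal and $0\le\vartheta\le\theta\le1$. Put $U=1-\beta+\beta L$, $p=2\lambda_a(1-\zeta_a)$ and $p'=2\lambda_a\zeta_a\beta$. By Cauchy–Schwarz,
$$(\mathbb E\,t_a(L))^2\le\mathbb EU^{-p}\cdot\mathbb EL^{-p'}.$$
Since $p'\le8\gamma^2\le1/2$, we have $\mathbb EL^{-p'}=e^{p'(p'+1)\vartheta^2/2}\le e^{6\gamma^2\theta^2}$.

Next, $U\ge1-\beta$, $\mathbb EU=1$, and $\operatorname{Var}U=\beta^2(e^{\vartheta^2}-1)\le2\beta^2\theta^2$. Also $\beta p\le2\gamma\le1/2$ and $(1-\beta)^{-1}\le4^\beta$, so $(1-\beta)^{-p-2}\le8$. Taylor's theorem at $U=1$ gives
$$\mathbb EU^{-p}\le1+8p(p+1)\beta^2\theta^2\le e^{16\gamma(2\gamma+\beta)\theta^2}.$$
Thus $\mathbb E\,t_a(L)\le e^{(19\gamma^2+8\gamma\beta)\theta^2}\le e^\psi$.

At length zero, the nonempty mass in (3) is $e^{-a\varepsilon}\le1$. Each tilted slot multiplies the density of the run by the corresponding factor of $Z_{y,a}$. This proves the remaining claims. ∎

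Relabeling changes the sample against which the tilt is measured. The next inequality controls that change.

**Lemma 2 (Change of reference).** For $L,L'>0$ and $U=1-\beta+\beta L$,
$$u(L'/U)\le u(L')-\beta u(L)+2\beta\big(v(L)+v(L')\big).$$

*Proof.* For $p>-1$, let $g(p)=p-\log(1+p)\ge0$. From $\log((1+p)(1+p'))\le p+p'+pp'$ we get
$$-pp'\le g(p)+g(p').\tag{8}$$
Take $p=L/U-1$, $\bar p=1/U-1$ and $p'=L'/(1-\beta+\beta L')-1$. Then $\beta p+(1-\beta)\bar p=0$, and hence
$$v(L)=-\beta\log(1+p)-(1-\beta)\log(1+\bar p)=\beta g(p)+(1-\beta)g(\bar p).$$
The same identity for $L'$ gives $v(L')\ge\beta g(p')$. Moreover, $u(L)=-\log(1+\bar p)$ and
$$u(L'/U)-u(L')=\log\big(1+\beta(1+p')\bar p\big)\le\beta(1+p')\bar p.$$
Using $\bar p=-\beta p/(1-\beta)$ and then (8), we obtain
$$u(L'/U)-u(L')+\beta u(L)\le\beta g(\bar p)-\frac{\beta^2pp'}{1-\beta}\le\frac{\beta}{1-\beta}\big(v(L)+v(L')\big).$$
The claim follows because $\beta\le1/2$. ∎

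### B. The Rejection Test

Fix a deletion $x\in\mathcal D_c$, an age $a\le2k-2$, and a length $s$.

**Lemma 3 (Density after relabeling).** For every $y\in\mathcal D$, relabeling maps the measure $(1+Z_{y,a})P^s_{\mathcal D}$ to $\Gamma_yP^s_{\mathcal D^-}$.

*Proof.* Fix all seeds and outputs. This fixes all the functions $h_j$. The density of the run and the weight $Z_{y,a}$ then factor over local steps, and each factor involves only the labels of its own step. We may therefore sum over preimages one step at a time. The steps of clients other than $c$ are unchanged.

Consider an ordered batch of $\mathcal D_c\setminus\{x\}$. The probability of an ordered batch before deletion is $(n_c-b)/n_c$ times the probability of an ordered batch after deletion. The given batch has two kinds of preimage.

- The batch itself contributes relative weight $1-b/n_c$.
- The batch with $x$ in slot $j$ is mapped to it with probability $1/(n_c-b)$. Its Gaussian density differs by the factor $L_j(x)$, so it contributes $L_j(x)/n_c$.

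Hence $P^s_{\mathcal D}$ is mapped to $\Pi[L(x)]P^s_{\mathcal D^-}$.

Now include the weight $Z_{y,a}$. If $y\notin\mathcal D_c$, relabeling does not affect it. If $y\in\mathcal D_c$, a preimage with $x$ in slot $j$ carries the factor $t_a(L_j(y)/L_j(x))$ in place of $t_a(L_j(y))$. In both cases, $Z_{y,a}P^s_{\mathcal D}$ is mapped to $Z_{y,a}\Pi[A^y]P^s_{\mathcal D^-}$. ∎

Write $\lambda=\lambda_a$, $\zeta=\zeta_a$, $\zeta'=\zeta_{a+1}$ and $t=t_a$. On a run over $\mathcal D^-$, define
$$W_y=\sum_{j\in\mathcal J_y}(\zeta'v-u)(L_j(y)),\qquad \omega_y=e^{-\psi|\mathcal J_y|},\qquad F_y=1+\omega_ye^{\lambda W_y}.$$
Note that $e^{-\psi S}\le\omega_y\le1$. Since $\zeta=\zeta'+2/n$,
$$Z_{y,a}=\omega_y\exp\Big(\lambda W_y+\frac{2\lambda}{n}\sum_{j\in\mathcal J_y}v(L_j(y))\Big),\qquad Z_{y,a+1}=\omega_ye^{\lambda_{a+1}W_y}.\tag{9}$$

**Lemma 4 (Pointwise density bound).** Let $W_x^+=\max\{W_x,0\}$. For every $y\in\mathcal D$ and every run over $\mathcal D^-$,
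$$\Gamma_y\ge F_y\,e^{-2W_x^+/b}.$$

*Proof.* Put $\delta=n/(bn_c)\le1/b$. Each factor of $\Pi[A]$ equals $(1-b\delta)+\delta\sum_j(1-\beta+\beta A_j)$. The weighted AM–GM inequality gives
$$\log\Pi[A]\ge\delta\sum_{j\in\mathcal J_x}u(A_j).\tag{10}$$
As $v\ge0$, it follows that $\log\Pi[L(x)]\ge-\delta W_x\ge-W_x^+/b$. This bounds the first term of $\Gamma_y$. Together with (9), it also proves the lemma for $y\notin\mathcal D_c$.

Now let $y\in\mathcal D_c$, so that $\mathcal J_y=\mathcal J_x$. At slot $j$, write $L=L_j(x)$, $L'=L_j(y)$ and $U=1-\beta+\beta L$. Convexity of $t$, with weights $(1-\beta)/U$ and $\beta L/U$, gives
$$1-\beta+\beta A^y_j=\frac{(1-\beta)t(L')+\beta L\,t(L'/L)}{t(L')}\ge U\,\frac{t(L'/U)}{t(L')}.$$
By the definition of $t$ and Lemma 2,
$$\begin{aligned}\log\frac{t(L'/U)}{t(L')}&=-\lambda(1-\zeta)\big(u(L'/U)-u(L')\big)+\lambda\zeta\beta u(L)\\&\ge\lambda\beta u(L)-2\lambda\beta\big(v(L)+v(L')\big).\end{aligned}$$
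By (7), $2\lambda\beta\le\zeta'$. Therefore
$$u(A_j^y)\ge(1+\lambda\beta)\big(u(L)-\zeta'v(L)\big)-2\lambda\beta v(L').$$
Insert this into (10), and use $\delta(1+\lambda\beta)\le2/b$ and $\delta\beta\le1/n$. We obtain
$$\log\Pi[A^y]\ge-\frac2bW_x^+-\frac{2\lambda}n\sum_{j\in\mathcal J_y}v(L_j(y)).$$
The last sum cancels the one in (9). Hence $Z_{y,a}\Pi[A^y]\ge\omega_ye^{\lambda W_y}e^{-2W_x^+/b}$, which bounds the second term of $\Gamma_y$. ∎

**Proposition 1 (Validity of the test).** For every $y\in\mathcal D^-$ and every run over $\mathcal D^-$, we have $0<p_y\le1$.

*Proof.* Let $\alpha=2/(b\lambda)$ and $N'=|\mathcal D|-1$. Then $\lambda_{a+1}=(1-\alpha)\lambda$, and $\alpha\le4/(n\gamma)<1$ by (7).

We have $e^{\lambda W_x^+}\le1+e^{\lambda W_x}\le e^{\psi S}F_x$. Applying Lemma 4 to $y$ and to $x$ therefore gives
$$\Gamma_y\ge e^{-\alpha\psi S}F_yF_x^{-\alpha},\qquad \Gamma_x\ge e^{-\alpha\psi S}F_x^{1-\alpha}.$$
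The powers of $F_x$ cancel in the following geometric mean:
$$\Gamma_y+\frac{\Gamma_x}{N'}\ge\Gamma_y^{1-\alpha}\Big(\frac{\Gamma_x}{N'}\Big)^\alpha\ge(N'e^{\psi S})^{-\alpha}F_y^{1-\alpha}.$$
On the other hand, (9) and Hölder's inequality give
$$1+Z_{y,a+1}=1+\omega_ye^{(1-\alpha)\lambda W_y}\le(1+\omega_y)^\alpha F_y^{1-\alpha}\le2^\alpha F_y^{1-\alpha}.$$
Since $N'\ge n$, we also have $|\mathcal D|/N'\le e^{1/n}$. Substitution into (5) yields
$$\log p_y\le-\varepsilon+\frac1n+\alpha\big(\log(2N)+\psi S\big)\le-\varepsilon+\frac4{n\gamma}(\Lambda+\psi S).$$
The last step uses $\gamma/4\le\log(3/2)$. Finally, $\theta^2S\gamma^2\le\Lambda/16$ gives $\psi S\le\frac54\Lambda+20\theta^2S\gamma\beta$. By (2), $\log p_y\le0$. ∎

### C. Exact Unlearning and Unlearning Cost

**Theorem 1 (Exact unlearning with a worst-case deadline).** Let $\theta\le1$, $n\ge2b$ and $k\varepsilon\le\Lambda$. For every measurable loss, seed pool and client schedule, the following statements hold.

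1. FedZOUL-WC is exact with respect to FedZOO-WC after every request of a non-adaptive stream. Requests may arrive during or after training.
2. After each request, a run is served with probability at least $1-\exp(-Je^{-2k\varepsilon}/2)$. Conditionally on being served, it has the law of FedZOO-NS on the retained data.
3. Every execution of a request uses at most $H=\lceil R/k\rceil$ training rounds and $O(1)$ control exchanges. It uses at most
$$J\Big(\frac{2H}R+\frac{8R_{\max}}{mR}\Big)Q_{\rm full}$$
loss evaluations.
4. Training uses at most $4JQ_{\rm full}$ evaluations, and the state holds at most $2J$ runs.

*Proof.* By Lemma 1, Algorithm 1 produces independent cells with laws $\nu^{s_a}_{\mathcal D,a}$. Further training preserves this description.

Consider one cell that is not discarded. By Lemma 3, after relabeling and retagging, its measure on tags $y\in\mathcal D^-$ and runs is
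$$\frac{e^{-a\varepsilon}}{2|\mathcal D|}\Big(\Gamma_y+\frac{\Gamma_x}{|\mathcal D|-1}\Big)P^{s_a}_{\mathcal D^-}(dX).$$
By Proposition 1, the rejection test multiplies this measure by $p_y$. The result is
$$\frac{e^{-(a+1)\varepsilon}}{2|\mathcal D^-|}(1+Z_{y,a+1})P^{s_a}_{\mathcal D^-}(dX).$$
Drawing the mode splits it into the two parts of (3). The probability of the empty cell agrees as well, because both laws have total mass one. The cell thus has law $\nu^{s_a}_{\mathcal D^-,a+1}$, and extension gives $\nu^{s_{a+1}}_{\mathcal D^-,a+1}$.

Cells are processed independently. Their new ages are $(-|\mathcal D^-|)\bmod k$ and that number plus $k$. The whole state therefore has the law produced by Algorithm 1 on $\mathcal D^-$. Induction over the stream proves part 1.

By (3), each old cell is plain with probability $e^{-a\varepsilon}/2\ge e^{-2k\varepsilon}/2$. Given that it is plain, its run has law $P^{T_0}_{\mathcal D^-}$. Independence of the $J$ old cells proves part 2.

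For part 3, only the $J$ young cells need extension, and each advances by at most $H$ rounds. They have the same length and schedule, so they advance together. One round of one cell costs at most $2mEbq+2Ebq\le4mEbq$ evaluations.

The test (5) needs $L_j(x)$ for $j\in\mathcal J_x$ and $L_j(y)$ for $j\in\mathcal J_y$. Each ratio costs $4q$ evaluations at a model determined by the stored run. The $2J$ tests therefore cost at most $16JqS$ evaluations. The clients concerned compute these ratios locally and report $O(1)$ scalars per cell, so $O(1)$ exchanges suffice. Dividing $4JHmEbq+16JqS$ by $Q_{\rm full}$ proves part 3. The same cost per round proves part 4. ∎

**Corollary 1 (Choice of parameters).** For a balanced schedule, $\varepsilon$ satisfies (6), and the following statements hold.

1. Let $\varepsilon\le1$ and $0<\kappa\le1/2$. Choose $k=\lfloor1/\varepsilon\rfloor$ and $J=\lceil15\log(1/\kappa)\rceil$. Then a run is served with probability at least $1-\kappa$. Every request uses at most $\lceil2\varepsilon R\rceil$ rounds and $O(\log\frac1\kappa)(\varepsilon+\frac1R+\frac1M)Q_{\rm full}$ evaluations.
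2. Let $4\le J\le N$ and $2\varepsilon\le\log(J/2)$. Choose $k=\lfloor\log(J/2)/(2\varepsilon)\rfloor$. Then a run is served with probability at least $1-1/e$, and $H\le\lceil4\varepsilon R/\log(J/2)\rceil$.

*Proof.* Balance gives $S\le2Tmb/M$, so $\theta^2S/n^2\le2\rho^2/b$. Substitution into (2) gives (6). Both choices of $k$ satisfy $k\varepsilon\le\Lambda$. Apply Theorem 1, using $2e^2<15$ and $\lfloor r\rfloor\ge r/2$ for $r\ge1$. ∎

When $2\varepsilon>\log(J/2)$, ordinary retraining already meets the bound $O(\varepsilon R/\log J)$.

**Corollary 2 (Always serving a model).** In the setting of Corollary 1(1), there is an exact scheme that always serves a run with the law of FedZOO-NS. Each request meets the stated cost bounds with probability at least $1-\kappa$.

*Proof.* Whenever no old cell is plain, add an independent FedZOO-NS run to the state and serve it. Discard this reserve run at the next request, and train a new one only if it is needed again. Its conditional law given the cells is the same after unlearning as after fresh training. It is needed with probability at most $\kappa$. ∎

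### D. Lower Bound for Replay Schemes

A *replay scheme* with $J$ runs holds at most $J$ complete or partial runs, together with arbitrary auxiliary data. After any fixed sequence of deletions, it must serve one of its complete runs with probability at least $1/2$. Conditionally on being served, that run must have the law of FedZOO-NS on the retained data.

A request *meets deadline* $H$ if every run held afterwards, with its last $H$ rounds removed, has the same local accumulators as a prefix of some run held before. FedZOUL-NS is a replay scheme, and so are the schemes in Corollary 1.

Let $R\ge2$, and let $S_0$ be the largest number of slots of one client in the first $\lfloor R/2\rfloor$ rounds. Averaging over clients gives $S_0\ge Tmb/(3M)$. Thus $S/6\le S_0\le S$ for a balanced schedule.

**Theorem 2 (Deadline–storage lower bound).** There are absolute constants $c_0,I_0>0$ with the following property. Put $I=\theta^2S_0$, and suppose that
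$$I_0\le I\le n^2,\qquad J\le I^{1/10},\qquad N\ge(M+1)n.$$
Let $q=K\ge I^{1/4}$ be a power of two, and let the seed directions be linearly independent. Then there is an instance with linear losses on which every replay scheme with $J$ runs that meets deadline $H$ with probability at least $1-1/(2n)$ per request satisfies
$$H\ge c_0R\min\Big\{1,\frac{\sqrt{I\log I}}{n\log(2J)}\Big\}.$$

*Proof.* Let $\Phi$ be the standard normal distribution function. Put $G=\lfloor I^{1/4}\rfloor$, and define $\tau>0$ by $\Phi(-\tau)=1/(2G)$. For large $I_0$, we have $\log G\le\tau^2\le2\log G$. Set
$$\Delta=\frac{2\log(32J)}\tau,\qquad k_0=\Big\lceil\frac{8n\Delta}{\sqrt I}\Big\rceil.$$
For large $I_0$, the assumption on $J$ gives $\Delta\le\tau$. It follows that $Gk_0\le\sqrt n+8n\tau I^{-1/4}\le n$.

*The instance.* Take $G$ rows $\boldsymbol v_1,\dots,\boldsymbol v_G\in\{\pm1\}^K$ of a Hadamard matrix, and let $\ell(\boldsymbol w;x)=\langle x,\boldsymbol w\rangle$. Give $2n$ samples to a client with $S_0$ slots in the first $\lfloor R/2\rfloor$ rounds. Among them are $G$ groups of $k_0$ samples. A sample in group $g$ has vector of inner products $C\boldsymbol v_g$ with the seed directions, which is possible by linear independence. The client's other samples are zero. Every other client holds $n$ zero samples. Let $P_i$ be the law of a run after group $i$ is deleted.

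*Disjoint events.* Let $\boldsymbol a\in\mathbb R^K$ be the sum of this client's final local accumulators over the first $\lfloor R/2\rfloor$ rounds. Put $Y_g=\langle\boldsymbol a,\boldsymbol v_g\rangle/(\sigma\sqrt{S_0K})$. Let $N_g$ count the slots of those rounds that are occupied by group $g$.

Every slot uses all $K$ seeds, and the vectors $\boldsymbol v_g$ are orthogonal. Given the batches, the $Y_g$ are therefore independent normal variables with variance one and means $\theta N_g/(2\sqrt{S_0})$.

Under $P_i$, we have $N_i=0$ and $\mathbb EN_g\ge S_0k_0/(2n)$ for $g\ne i$. The Chernoff bound $\Pr(N_g<\mathbb EN_g/2)\le e^{-\mathbb EN_g/8}$ remains valid for batches drawn without replacement [20]. Since $S_0\ge I$,
$$Ge^{-S_0k_0/(16n)}\le Ge^{-\Delta\sqrt I/2}\le\frac12$$
for large $I_0$. So, with probability at least $1/2$, every $Y_g$ with $g\ne i$ has conditional mean at least $\sqrt I\,k_0/(8n)\ge\Delta$.

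The events
$$\mathcal A_i=\{Y_i\le\Delta-\tau\text{ and }Y_g>\Delta-\tau\text{ for all }g\ne i\}$$
are disjoint. The function $r\mapsto\Phi(-r)e^{r^2/2}$ is decreasing, and $\Delta\le\tau$. Hence
$$P_i(\mathcal A_i)\ge\frac12\,\Phi(\Delta-\tau)\big(1-G\Phi(-\tau)\big)\ge\frac{e^{\Delta\tau-\Delta^2/2}}{8G}\ge\frac{e^{\Delta\tau/2}}{8G}=\frac{4J}G.$$

*Counting.* Suppose that $k_0H\le R/2$, and delete group $i$ one sample at a time. With probability at least $2J/G-k_0/(2n)$, all $k_0$ requests meet the deadline and the scheme then serves a run in $\mathcal A_i$. On this event, the first $\lfloor R/2\rfloor$ rounds of the served run agree with those of an initially stored run. That stored run also lies in $\mathcal A_i$.

The law of the initial state does not depend on $i$. Moreover, its $J$ runs lie in at most $J$ of the disjoint events. Summing over $i$ gives
$$J\ge2J-\frac{Gk_0}{2n}\ge2J-\frac12,$$
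which is impossible. Thus $H>R/(2k_0)$. The claim follows from the definition of $k_0$ and from $\tau^2\ge\log G$. ∎
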